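\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bs}{B_{\mathrm{sep}}}
\newcommand{\Bj}{B_{\mathrm{joint}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pa}{pa}

\title{Causal Mean Matching within a Factor $O(\sqrt{\log r})$,\\
and Why the Exponent Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
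Causal mean matching asks for the shift intervention that moves the mean of a
causal system to a prescribed value. It reduces to a sequence of searches for
source nodes in chordal graphs. Zhang, Squires and Uhler (2021) carried out
these searches with at most $\lceil\log_2(r+1)\rceil$ times the worst-case
optimal number of interventions, where $r$ bounds the number of maximal cliques
in a chain component. We reduce this factor to $O(\sqrt{\log r})$ with a
deterministic polynomial-time algorithm, for every bound $S$ on the size of an
intervention. The guarantee also holds against a stronger benchmark, which may
spread one intervention over several components. Against the original benchmark
the factor is constant whenever cliques have $O(S)$ nodes. We then prove that the
exponent $1/2$ is optimal: unless NP has quasi-polynomial-time algorithms, no
polynomial-time strategy achieves the factor $(\log r)^{1/2-\varepsilon}$, even
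for $S=1$ and a single unknown target.
\end{abstract}

\section{Introduction}

An experimenter who wants to steer a cell toward a chosen expression profile
does not need its whole regulatory network. It is enough to learn which genes to
perturb and by how much. \citet{zsu} formalized this task as \emph{causal mean
matching}. They showed that a unique shift intervention attains any desired
mean, and that it can be found by repeatedly locating the most upstream
variables whose means are still wrong. Each such search takes place in an
undirected chordal graph, with experiments that perturb at most $S$ variables.

Their main theorem (Theorem~2 in their paper) compares a clique-halving strategy
with the worst-case optimum. On a chordal graph with $r$ maximal cliques, the
largest of size $m$, every strategy may need $q=\lceil(m-1)/S\rceil$
interventions, and theirs needs at most $q\lceil\log_2(r+1)\rceil$. Both bounds
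can be far from the optimum. Take $S=1$. On a path, $q=1$ while the optimum has
order $\log r$. On a row of $r$ cliques in which consecutive cliques share one
node, exhausting a central clique at every halving costs order $m\log r$, while
binary search on the shared nodes leads to a cost of $O(m+\log r)$. A better
ratio therefore calls for both a new strategy and new lower bounds.

\textbf{Contributions.}
In Section~\ref{sec:id} we show that finding a source is equivalent to a game on
the convex sets of a chordal graph. In Section~\ref{sec:alg} we give two
strategies for this game, one for small $q$ and one for large $q$. Each comes
with a computable lower bound on the optimum of the given graph.

In Section~\ref{sec:theory} we combine them and replace the factor
$\lceil\log_2(r+1)\rceil$ by
\[
O\big(\min\{q,\sqrt{\log (r+1)}\}\big)
\]
(Theorem~\ref{thm:main}). We also show that, under standard complexity
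assumptions, neither the linear dependence on $q$ nor the exponent $1/2$ can be
improved in polynomial time (Theorem~\ref{thm:hard}).

\subsection{Related Works}

\textbf{Causal Matching.}
The model, the reduction to source finding and the lower bound $q$ are due to
\citet{zsu}. The closest later work is by \citet{meeksep}, whose randomized
algorithm uses $O(\log p\log m)$ single-node interventions per target, in
expectation, on a fixed DAG with $p$ nodes. That guarantee is incomparable with
ours: it can be far below the deterministic optimum on a clique, but it does not
bound the worst case or adapt to the optimum of the given graph. Like them, we
split the graph into the descendants and non-descendants of an intervened node.
\citet{active} study a Bayesian finite-sample version of the problem. To our
knowledge, the worst-case ratio of \citet{zsu} had not been improved, and no
hardness of approximation was known.

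\textbf{Experimental Design.}
Adaptive strategies for learning the entire DAG were given by
\citet{greenewald} for trees, and by \citet{squires} and \citet{choo} for
chordal graphs. The last two compare with the number of interventions needed to
verify the whole DAG, which can be exponentially larger than the cost of finding
its source.

\textbf{Searching in Trees.}
Optimal search in a tree corresponds to vertex ranking \citep{onak}, and we use
the generalized rankings of \citet{znn}. \citet{dkuz} obtained an
$O(\sqrt{\log n})$-approximation for search in weighted $n$-vertex trees. We
share with them the idea of phases that shrink the instance by a factor
$2^{\sqrt{\log n}}$. Their phases rest on a quasi-polynomial approximation
scheme. Our problem contains hypergraph vertex cover, and our phases rest on
fractional covers.

\section{Problem Setup}\label{sec:setup}

We work in the noiseless model of \citet{zsu}. An unknown DAG $\cG$ on $p$ nodes
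is given through its essential graph. A \emph{source} of a node set $I$ is a
member of $I$ with no ancestor in $I$. A shift intervention on $I$, where
$|I|\le S\le p$, reveals the sources of $I$ and the orientation of every edge
with exactly one end in $I$ \citep[Theorem~1]{zsu}. A \emph{strategy} chooses
each intervention deterministically from these graphical answers.

Let $I^*$ be the target set of the matching intervention. Its \emph{layers} are
$I^*_1,\dots,I^*_L$, where $I^*_\ell$ is the set of sources of
$I^*\setminus\bigcup_{j<\ell}I^*_j$. After applying the first $\ell-1$ layers, we
observe the set $T_\ell$ of nodes whose means are still wrong. Like \citet{zsu},
we assume mean interventional faithfulness at every layer, so $T_\ell$ consists
of the remaining targets and their descendants. Then $I^*_\ell$ is the set of
sources of $T_\ell$, and its shift values are the observed errors in the means.
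The $L$ interventions that apply the layers are common to all strategies and, as
in their algorithm, exempt from the bound $S$. We count the other,
\emph{exploratory}, interventions.

An orientation is \emph{moral} if it is acyclic and has no v-structure. We use
the following known facts (\citealp{hb12,hb14}; \citealp[Corollary~1 and
Lemma~4]{zsu}). At the start of layer $\ell$, the \emph{feasible} DAGs are those
that agree with the essential graph and all answers so far, and in which no edge
leaves any of $T_1,\dots,T_\ell$. They form an interventional Markov equivalence
class, whose essential graph has chordal chain components. The feasible DAGs
arise by choosing a moral orientation of each component independently. All nodes
of a component have the same parents outside it, and a moral orientation of a
connected graph has exactly one source.

The set $T_\ell$ is a union of chain components. Those that receive no edge from
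the rest of $T_\ell$ are its \emph{root components}
$\cC_{\ell,1},\dots,\cC_{\ell,c_\ell}$, and their sources form $I_\ell^*$. For
any root components $\cC_1,\dots,\cC_c$, let $\OPT_S(\cC_1,\dots,\cC_c)$ be the
least number of interventions with which some strategy identifies their sources
in every feasible DAG. This strategy may intervene anywhere in $\cG$ and has
unlimited running time. We consider two benchmarks:
\[
\Bs=\sum_{\ell=1}^L\sum_{i=1}^{c_\ell}\OPT_S(\cC_{\ell,i}),
\qquad
\Bj=\sum_{\ell=1}^L\OPT_S(\cC_{\ell,1},\dots,\cC_{\ell,c_\ell}).
\]
The proof of Theorem~2 in \citet{zsu} measures the optimal strategy by adding
worst-case costs over layers and root components, and $\Bs$ makes this explicit.
Our benchmarks are also given everything our algorithm learned in earlier
layers, which can only lower them. Clearly $\Bj\le\Bs$. When $I^*$ has one layer,
$\Bj$ is the minimax cost of the whole problem.

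\begin{example}
Let $\cG$ consist of $S$ disjoint edges, and let $I^*$ be the set of their
tails. Then $\Bs=S$, but one intervention on an end of every edge gives $\Bj=1$.
A strategy that treats one component at a time, as that of \citet{zsu} does, can
thus exceed $\Bj$ by a factor $S$ even when $r=1$.
\end{example}

\section{Identifiability}\label{sec:id}

We first describe which nodes can still be the source after a sequence of
interventions. Throughout, $\cC$ is a connected chordal graph with at least two
nodes; root components with one node need no intervention. We write $N(H)$ for
the set of nodes outside $H$ with a neighbor in $H$. Proofs are in
Appendix~\ref{app:id}.

\subsection{Convex Sets}

A node set is \emph{convex} if it contains every induced path between two of its
members. This is the monophonic convexity of \citet{fj}. Nonempty convex sets
are connected, intersections of convex sets are convex, and cliques are convex.
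Parts (a)--(c) below are essentially classical.

\begin{lemma}\label{lem:convex}
\begin{enumerate}
\item[(a)] A set $R$ is convex if and only if $N(H)$ is a clique for every
component $H$ of $\cC-R$. In particular, $R$ is convex if its nodes with a
neighbor outside $R$ form a clique.
\item[(b)] In a moral orientation, every set closed under ancestors is convex.
\item[(c)] Let $R\subseteq X$ be convex sets. In polynomial time, the edges of
$\cC[X]$ that are not inside $R$ can be oriented acyclically so that none points
into $R$ and the parents of each node form a clique.
\item[(d)] Let $K$ be a clique and let $H_1\ne H_2$ be components of $\cC-K$. A
convex set that meets both $H_1$ and $H_2$ contains $N(H_1)$ or $N(H_2)$.
\end{enumerate}
\end{lemma}

\subsection{The Search Game}

\begin{definition}
A \emph{position} is a convex set $R$. In each round the searcher \emph{names} a
set $I$ of at most $S$ nodes, and the adversary replaces $R$ by a convex subset
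of $R\setminus I$. The game ends when $|R|\le1$. Its length under optimal play
from $R$ is $\val_S(R)$, and $\val_S(\cC)$ is the value of the full node set. In
the game on $\cC_1,\dots,\cC_c$, each graph has its own position, the searcher
names at most $S$ nodes per round in total, and play continues until every
position has at most one node.
\end{definition}

\begin{lemma}\label{lem:game}
$\OPT_S(\cC_1,\dots,\cC_c)=\val_S(\cC_1,\dots,\cC_c)$. Moreover, with polynomial
overhead, a searcher yields an intervention strategy, and an adversary yields
answers consistent with a feasible DAG.
\end{lemma}

The value is monotone under inclusion of positions. Let $r$ be the number of
maximal cliques of $\cC$, let $m$ be their largest size, and put
\[
q=\Big\lceil\frac{m-1}{S}\Big\rceil,\qquad
\lambda=\Big\lceil\sqrt{\log_2(r+1)}\Big\rceil .
\]
An adversary who keeps the unnamed nodes of a largest clique gives the bound of
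\citet{zsu},
\begin{equation}\label{eq:q}
\val_S(\cC)\ge q .
\end{equation}
Also $m\le 2qS$, so any clique can be named in $2q$ rounds.

The next adversary can be used recursively. A \emph{transversal} of a family of
sets is a set that meets every member.

\begin{lemma}\label{lem:stall}
Let $K$ be a clique. Let $Y_1,\dots,Y_k$ be subsets of the current position that
meet $K$, such that the sets $Y_i\setminus K$ are pairwise disjoint and
$N(Y_i\setminus K)\subseteq Y_i$. From now on, the adversary may answer with the
union of those $Y_i$ that contain no named node. If the sets $Y_i\cap K$ have no
transversal of size at most $bS$, then some $Y_i$ survives $b$ rounds.
\end{lemma}

\section{Algorithms}\label{sec:alg}

We describe all strategies as searchers. The current position is always $R$, and
every procedure stops as soon as the game ends.

\textbf{Warm-up: Clearing Many Cliques.}
To \emph{clear} a set is to make $R$ disjoint from it. Naming $k$ cliques in full
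can take order $kq$ rounds. Convexity lets us pay for only two of them, after
naming at most $4k$ well-chosen nodes (Appendix~\ref{app:alg}).

\begin{lemma}\label{lem:clear}
The searcher can clear any $k$ cliques in at most $\lceil 4k/S\rceil+4q$ rounds.
\end{lemma}

\subsection{Two Approximate Strategies}

\textbf{Ranking Strategy.}
When $q\le\lambda$, we simulate an optimal search on the layering tree of
\citet{bcd}. Fix a node $v_0$. A \emph{zone} of depth $i\ge0$ is a component $H$
of the subgraph induced by the nodes at distance at least $i$ from $v_0$. Its
\emph{cluster} $D_H$ consists of its nodes at distance exactly $i$. The parent of
a zone of depth $i+1$ is the zone of depth $i$ that contains it. This makes the
zones a rooted tree $\Gamma$.

An \emph{$S$-ranking} of a tree labels its vertices with integers so that, in
each connected subgraph, the largest label occurs at most $S$ times. Let
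$\chi(\Gamma)$ be the least number of labels in an $S$-ranking of $\Gamma$. The
strategy \texttt{Ranking} computes an optimal ranking
(Proposition~\ref{prop:znn}) and repeats the following iteration.
\begin{enumerate}
\item Among the zones whose clusters meet $R$, let $J$ be those with the largest
label.
\item Clear the sets $N(H)$, $H\in J$, by Lemma~\ref{lem:clear}. These sets are
cliques (Appendix~\ref{app:pre}).
\item Name the nodes of $R$ that remain in the clusters $D_H$, $H\in J$.
\end{enumerate}

\textbf{Covering Strategy.}
When $q>\lambda$, put $b=\lceil q/\lambda\rceil$, so that
\begin{equation}\label{eq:b}
q\le\lambda b\le 2q .
\end{equation}
We would like to halve the graph in $O(b)$ rounds. This fails at a clique with
many attached components whose neighborhoods have no small transversal. At such
a clique, however, Lemma~\ref{lem:stall} delays the optimal searcher as well. We
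define levels that record how deeply these obstacles are nested.

Fix a rooted clique tree $\cT$ of $\cC$. We call its vertices \emph{bags} and
write $K_x$ for the maximal clique of bag $x$. Let $\cT_x$ consist of $x$ and its
descendants, and let $P_x$ be the intersection of $K_x$ with the clique of its
parent. For a connected node set $X$, the bags whose cliques meet $X$ form a
subtree $\cT(X)$. For a family $\cF$ of node sets, $\tau^*(\cF)$ is the least
total mass of nonnegative node weights that give every member mass at least one.

Let $\cL_0$ be the set of all bags. For $j\ge0$ and $z\in\cT_x$, define
\begin{align}
\cF_j(x,z)&=\{P_y:\ y\in\cL_j\cap\cT_x,\ z\notin\cT_y,\ P_y\subseteq K_z\},
\label{eq:F}\\
\cL_{j+1}&=\{x:\ \tau^*(\cF_j(x,z))>bS\text{ for some }z\in\cT_x\}.\notag
\end{align}
Each $\cL_j$ is closed under ancestors, since the family \eqref{eq:F} grows as
$x$ moves up. Every bag of $\cL_{j+1}$ has a proper descendant in $\cL_j$. Hence
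$\cL_0\supseteq\cL_1\supseteq\dots\supseteq\cL_r=\varnothing$. The \emph{level}
of a bag is the largest $j$ for which it lies in $\cL_j$. Let $h$ be the level of
the root.

The strategy \texttt{Covering} runs in phases. At the start of a phase, set
$\cT'=\cT(R)$ and let $j$ be the level of its top bag. Both stay fixed during the
phase. For $z\in\cT'$, call a component $H$ of $\cC-K_z$ \emph{heavy} if
$\cT(H)\cap\cT'$ contains a bag of $\cL_j$. Let $A$ initially be the set of bags
of $\cT'$, and repeat the following steps $3\lambda$ times.
\begin{enumerate}
\item Choose a \emph{pivot} $z\in\cT'$ such that each component of $\cT'-z$ has
at most $|A|/2$ bags of $A$.
\item Give each heavy component $H$ of $\cC-K_z$ the weight $|A\cap\cT(H)|$. Say
that a node \emph{hits} $H$ if it lies in $N(H)$. Greedily select up to $3bS$
nodes, each hitting the largest weight not yet hit, and name them in $3b$ rounds.
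\item Keep in $A$ only the bags that lie in $\cT(H)$ for a heavy $H$ that still
meets $R$.
\end{enumerate}
The phase ends by clearing the cliques of all $3\lambda$ pivots together, using
Lemma~\ref{lem:clear}. Components that are not heavy can be ignored, because
ending up inside one lowers the level.

\subsection{Sharing the Budget among Components}

We will show that these strategies finish within the following computable number
of rounds:
\[
U(\cC,S)=\begin{cases}
10\,q\,\chi(\Gamma)&\text{if }q\le\lambda\quad(\texttt{Ranking}),\\
34\,q\,(h+\lambda+1)&\text{if }q>\lambda\quad(\texttt{Covering}).
\end{cases}
\]
A root component $\cC_i$ can be searched with any budget $s\le S$ in place of
$S$. We view this as a job of width $s$ and duration $U(\cC_i,s)$, and schedule
the jobs in the manner of \citet{twy}.

For a threshold $\theta$, give each $\cC_i$ the budget that minimizes
$s\,U(\cC_i,s)$ subject to $U(\cC_i,s)\le\theta$. Discard $\theta$ if some
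component has no such budget. Run the jobs wider than $S/2$ one after another.
Then start each remaining job as soon as enough of the total budget $S$ is free.
We call this the \emph{$\theta$-schedule}. The \emph{sequential schedule} runs
all components one after another with budget $S$. The length of each schedule is
known before any intervention is made.

\begin{algorithm}[ht]
\KwIn{Essential graph, desired mean, sparsity bound $S$.}
\While{some mean is unmatched}{
 find the root components $\cC_1,\dots,\cC_c$ of the unmatched set\;
 compute $U(\cC_i,s)$ for all $s\le S$ and all $\cC_i$ with at least two nodes\;
 form the sequential schedule, and the $\theta$-schedule for each computed value
 $\theta$\;
 run the shortest schedule, with one intervention per round\;
 add the sources found to the matching intervention and apply it\;
}
\KwOut{The matching intervention.}
\caption{Mean Matching by Ranking and Covering}\label{alg:main}
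\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

We begin with two lower bounds that hold for every searcher, and then bound our
strategies by the same quantities. Proofs are in Appendices~\ref{app:bounds}
and~\ref{app:hard}.

\begin{lemma}\label{lem:lower}
(a) $\val_S(\cC)\ge\chi(\Gamma)/3$. \quad (b) $\val_S(\cC)\ge bh$.
\end{lemma}

\begin{lemma}\label{lem:upper}
(a) \textnormal{\texttt{Ranking}} uses at most $10q\chi(\Gamma)$ rounds.
(b) If $q>\lambda$, then \textnormal{\texttt{Covering}} uses at most
$34q(h+\lambda+1)$ rounds.
\end{lemma}

For $q\le\lambda$, Lemma~\ref{lem:lower}(a) gives $U(\cC,S)\le30q\val_S(\cC)$.
For $q>\lambda$, Lemma~\ref{lem:lower}(b) with \eqref{eq:q} and \eqref{eq:b}
gives $q(h+\lambda+1)\le\lambda bh+2\lambda q\le3\lambda\val_S(\cC)$. In both
cases,
\begin{equation}\label{eq:ratio}
U(\cC,S)\le102\min\{q,\lambda\}\cdot\val_S(\cC).
\end{equation}
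Sharing the budget loses only a further constant factor.

\begin{lemma}\label{lem:share}
If $U(\cC_i,s)\le\rho\val_s(\cC_i)$ for all $i$ and all $s\le S$, then one of the
$\theta$-schedules in Algorithm~\ref{alg:main} has length at most
$8\rho\val_S(\cC_1,\dots,\cC_c)$.
\end{lemma}

In the main theorem, $r$ and $m$ are the maxima over the chain components of the
essential graph of $\cG$, and $q$ and $\lambda$ are defined from them as before.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is deterministic, runs in polynomial time, and finds the
matching intervention. On every instance, its number of exploratory interventions
is at most
\[
102\min\{q,\lambda\}\cdot\Bs
\qquad\text{and at most}\qquad
816\min\{m,\lambda\}\cdot\Bj .
\]
In particular, it is within a factor $O(\sqrt{\log(r+1)})$ of both benchmarks.
\end{theorem}

Our hardness result concerns the simplest instances, where the essential graph
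is a connected undirected graph $\cC$ and $I^*$ consists of its source. Here
$\Bs=\Bj=\OPT_S(\cC)$. A strategy has \emph{ratio} $\rho$ if it uses at most
$\rho\,\OPT_S(\cC)$ exploratory interventions on every feasible DAG.

\begin{theorem}\label{thm:hard}
On these instances the following hold.
\begin{enumerate}
\item[(a)] Let $0<\varepsilon<1/2$. No polynomial-time strategy has ratio
$O((\log (r+1))^{1/2-\varepsilon})$ for $S=1$, unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.
\item[(b)] Let $k\ge15$ be a fixed integer, and let $S$ be part of the input. No
polynomial-time strategy has ratio below $\frac12\lfloor k/5\rfloor$ on the
instances with $q\le k$, unless $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

\section{Discussion}

We reduced the approximation factor for causal mean matching from order $\log r$
to order $\sqrt{\log r}$, and showed that this exponent is optimal for efficient
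deterministic strategies. Both results come from one trade-off. A searcher can
avoid a hard covering problem by naming a whole clique, and the optimal searcher
must pay for one clique anyway. A large gap therefore needs many nested covering
problems, and these make $r$ large.

\textbf{Limitations and Future Work.}
Our constants are not optimized, so the improvement is asymptotic. The upper and
lower bounds agree in the exponent but leave room for lower-order factors. As in
the analysis of \citet{zsu}, the benchmarks take the worst case layer by layer.
When there are several layers, one DAG need not attain all these worst cases, and
we do not claim the same ratio against a single worst case over the entire run.
Finally, we treat deterministic strategies with noiseless graphical answers, and
do not address randomized or finite-sample versions of the problem.

\appendix

\section{Preliminaries}\label{app:pre}

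\subsection{Chordal Graphs and Clique Trees}

We use standard facts about chordal graphs \citep{bp}. A node is
\emph{simplicial} if its neighbors form a clique. By Dirac's lemma, a chordal
graph is complete or has two nonadjacent simplicial nodes. Removing simplicial
nodes one at a time shows that $\cC$ is $m$-colorable. A clique tree can be
computed in polynomial time, and the bags containing any given node form a
subtree. The \emph{separator} of a tree edge is the intersection of the cliques
at its ends. It is nonempty because $\cC$ is connected.

Let $z$ be a bag and let $H$ be a component of $\cC-K_z$. The subtree $\cT(H)$
avoids $z$, and different components give disjoint subtrees. The \emph{gate} of
$H$ is the tree edge that leaves $\cT(H)$ toward $z$. Then
\begin{equation}\label{eq:gate}
N(H)\text{ is the separator of the gate of }H.
\end{equation}
Indeed, a node of $N(H)$ lies in $K_z$ and in a bag of $\cT(H)$, hence in both
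ends of the gate. Conversely, the clique at the inner end of the gate lies in
$H\cup N(H)$, and the clique at the outer end avoids $H$.

\subsection{The Layering Tree}

The following facts are immediate from the definition of $\Gamma$. The clusters
are nonempty and partition the nodes. Every edge of $\cC$ lies within a cluster
or joins the clusters of adjacent zones. For a zone $H$ other than the root,
$N(H)$ lies in the cluster of its parent, and every node of $D_H$ has a neighbor
in $N(H)$. For the root, $N(H)=\varnothing$ and $D_H=\{v_0\}$.

Moreover, $N(H)$ is a clique. Otherwise, let $i$ be the depth of $H$. Two
nonadjacent nodes of $N(H)$ are both at distance $i-1\ge1$ from $v_0$. They are
joined by an induced path through $H$, and by another through nodes at distance
at most $i-2$. These paths form a chordless cycle of length at least four.

\subsection{Cited Results}

\begin{proposition}[\citealp{znn}]\label{prop:znn}
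An $S$-ranking of an $n$-vertex tree with the least number of labels can be
computed in time $O(Sn)$.
\end{proposition}

Write $\tau(\cH)$ for the least size of a transversal (vertex cover) of a
hypergraph $\cH$.

\begin{proposition}[\citealp{dgkr}]\label{prop:dgkr}
For every fixed $k\ge5$, it is NP-hard to distinguish $k$-uniform hypergraphs on
$n$ vertices with $\tau\le2n/k$ from those with $\tau>n/2$.
\end{proposition}

They prove the stronger gap of $1/(k-1)+\delta$ versus $1-\delta$ for the
relative weight of a cover, for every $\delta>0$, and note that the weights are
removed by duplicating vertices.

\section{Proof of Identifiability}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
(a) Two nonadjacent nodes of $N(H)\subseteq R$ are joined by an induced path
through $H$, which violates convexity. Conversely, suppose that an induced path
between nodes of $R$ leaves $R$. A maximal part of it outside $R$ lies in one
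component $H$, and the nodes just before and after this part are nonadjacent
members of $N(H)$.

(b) A collider on an induced path would be a v-structure. Hence every inner node
of such a path is an ancestor of one of its ends.

(c) If $X\ne R$, take a component $H$ of $\cC[X]-R$. By the argument in (a), its
neighborhood $P$ in $X$ is a clique. Dirac's lemma, applied to $\cC[H\cup P]$,
gives a node $v\in H$ that is simplicial there, and hence in $\cC[X]$. Orient all
edges of $\cC[X]$ at $v$ toward $v$. A simplicial node is not an inner node of an
induced path, so $X\setminus\{v\}$ is convex. Repeat with this set.

(d) Suppose that $R$ is convex, $a_i\in R\cap H_i$ and $v_i\in N(H_i)\setminus R$
for $i=1,2$. If one of $v_1,v_2$ lies in $N(H_1)\cap N(H_2)$, use it for both.
Take a shortest path from $a_i$ to $v_i$ inside $H_i\cup\{v_i\}$. The two paths,
joined by the edge $v_1v_2$ if $v_1\ne v_2$, form an induced path from $a_1$ to
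$a_2$ that leaves $R$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
\textbf{From a searcher to a strategy.} In each round, intervene on the named
nodes that lie in the current positions. Let $R_i$ consist of the nodes of
$\cC_i$ that are neither targets of these interventions nor descendants of
targets. By Lemma~\ref{lem:convex}(b), the sets $R_i$ are legal answers of an
adversary. We check that they can be computed.

A directed path that starts in $T_\ell$ stays in $T_\ell$, so it cannot enter a
root component from outside. The intervention $I$ therefore reveals the sources
of $I\cap\cC_i$ within $\cC_i$. Let $v$ be one of them. Its parents are outside
$I$, so $\pa(v)$ is revealed too.

Let $Y$ consist of $v$ and its descendants in $\cC_i$. We claim that $Y$ is the
component of $\cC_i-\pa(v)$ containing $v$. It is connected and avoids $\pa(v)$.
If $w\in\cC_i\setminus Y$ is adjacent to $u\in Y$, then $w\to u$. If $u\ne v$,
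the absence of v-structures makes $w$ adjacent to the predecessor of $u$ on a
directed path from $v$. By induction along this path, $w\to v$. This proves the
claim. Removing these sets $Y$ gives the new $R_i$.

The source of $\cC_i$ stays in $R_i$ until it is itself a target. At that moment
it is reported as the only source of $I$ in $\cC_i$. So it is known once
$|R_i|\le1$.

\textbf{From an adversary to answers.} Fix moral orientations of all other chain
components. Pass the nodes of each intervention that lie in
$\cC_1,\dots,\cC_c$ to the adversary. When it replaces a position $X_i$ by $R_i$,
orient edges by Lemma~\ref{lem:convex}(c). At every stage, any moral orientations
of the graphs $\cC_i[R_i]$ complete these choices to a feasible DAG.

All these completions give the same answers to the interventions made so far.
Indeed, those interventions avoid every $R_i$, so they cut no edge inside an
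$R_i$. A directed path between two targets can enter $R_i$ only from a node
outside $\cC_i$. That node is a parent of all of $\cC_i$, so the path can be
shortened to use no edge inside $R_i$. Ancestry among targets is thus the same in
all completions, and we answer according to any one of them.

By Lemma~\ref{lem:convex}(c) applied to $\{v\}\subseteq R_i$, every $v\in R_i$ is
the source of $\cC_i$ in some completion. So the sources are not identified while
some $|R_i|\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stall}]
In any union of the $Y_i$, only nodes of $K$ have neighbors outside the union. So
the answers are convex by Lemma~\ref{lem:convex}(a). Suppose that the at most
$bS$ nodes named in $b$ rounds meet every $Y_i$. A named node outside $K$ lies in
at most one $Y_i$. Replace it by a node of that $Y_i\cap K$. This gives a
transversal of the sets $Y_i\cap K$ of size at most $bS$.
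\end{proof}

\section{Details of Algorithms}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:clear}]
For each of the $k$ cliques, choose a bag that contains it. Consider the smallest
subtree of $\cT$ containing the chosen bags. Its \emph{key} bags are the chosen
ones and those of degree at least three in this subtree. There are at most $2k$
key bags, and they divide the subtree into fewer than $2k$ paths, which we call
\emph{segments}. For each segment and each of its two ends $y$, select a node of
$K_y$ that lies in as many bags of the segment as possible. Name the selected
nodes, using at most $\lceil4k/S\rceil$ rounds.

Let $Q$ be the set of nodes of the $k$ cliques that remain in $R$. We claim that
$Q$ has no three pairwise nonadjacent nodes. Suppose that $a_1,a_2,a_3$ are such
nodes, lying in chosen bags $x_1,x_2,x_3$. The median $z$ of these bags, which is
the bag common to the three paths between them, is a key bag. At most one $a_i$
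lies in the clique $K_z$, so assume $a_1,a_2\notin K_z$. Then $z$ separates $x_1$
from $x_2$ in $\cT$. Hence $a_1$ and $a_2$ lie in different components $H_1$ and
$H_2$ of $\cC-K_z$.

For $i=1,2$, the gate of $H_i$ lies on the path from $z$ to $x_i$, and hence in a
segment. Let $y$ be the end of that segment nearer to $z$. By \eqref{eq:gate},
any node of the nonempty set $N(H_i)$ lies in $K_z$ and in both ends of the gate,
so it also lies in $K_y$. The node selected for $y$ extends at least as far along
the segment. It therefore lies in both ends of the gate, and so in $N(H_i)$.
Thus $R$ contains neither $N(H_1)$ nor $N(H_2)$, contradicting
Lemma~\ref{lem:convex}(d).

Each color class of an $m$-coloring of $\cC$ now contains at most two nodes of
$Q$. So $|Q|\le2m\le4qS$, and we name $Q$ in $4q$ further rounds.
\end{proof}

\textbf{Complexity.} The trees $\cT$ and $\Gamma$ have at most $p$ vertices. The
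ranking is computed by Proposition~\ref{prop:znn}, and the levels by at most
$r^3$ linear programs of polynomial size. Pivots are weighted centroids, and all
other choices are greedy. Each of the at most $p$ layers needs at most $pS$
values of $U$ and at most $pS+1$ schedules, each of polynomial length.
Algorithm~\ref{alg:main} thus runs in polynomial time.

\section{Proof of Worst-case Bounds}\label{app:bounds}

\subsection{Proof of Lemma~\ref{lem:lower}}

(a) For a connected subgraph $\Gamma'$ of $\Gamma$ with top zone $H$, put
\[
X(\Gamma')=N(H)\cup\bigcup_{H'\in\Gamma'}D_{H'} .
\]
This is the intersection of $H\cup N(H)$ with the complements of those zones
outside $\Gamma'$ whose parents are in $\Gamma'$. Neighborhoods of zones are
cliques, so each of these sets is convex by Lemma~\ref{lem:convex}(a). Hence
$X(\Gamma')$ is convex.

We show by induction on the size of $\Gamma'$ that
$\val_S(X(\Gamma'))\ge\lfloor\chi(\Gamma')/2\rfloor$. This is trivial if
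$\chi(\Gamma')=1$. It holds if $\chi(\Gamma')\in\{2,3\}$, because then
$|X(\Gamma')|\ge2$.

Let $\chi(\Gamma')\ge4$. Deleting at most $S$ vertices from a tree with
$\chi\ge2$ leaves a component whose value of $\chi$ is smaller by at most one,
since the deleted vertices can share a new largest label. Given the named set
$I$, delete the zones whose clusters meet $I$, and take a component $\Gamma_1$
with $\chi(\Gamma_1)\ge\chi(\Gamma')-1$. Delete the top zone of $\Gamma_1$, and
take a component $\Gamma_2$ with $\chi(\Gamma_2)\ge\chi(\Gamma')-2$. The parent
of the top zone of $\Gamma_2$ lies in $\Gamma_1$. So $X(\Gamma_2)$ is contained
in the clusters of $\Gamma_1$, and hence in $X(\Gamma')\setminus I$. The
adversary answers $X(\Gamma_2)$, which completes the induction.

Taking $\Gamma'=\Gamma$ gives $\chi(\Gamma)\le2\val_S(\cC)+1\le3\val_S(\cC)$.

(b) Let $W_x$ be the union of the cliques of $\cT_x$, and put $P_x=\varnothing$
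at the root. Nodes of $W_x\setminus P_x$ occur only in bags of $\cT_x$, so all
their neighbors lie in $W_x$. Hence $W_x$ is convex. It has at least two nodes.
We show by induction on $j$ that $\val_S(W_x)\ge bj$ for all $x\in\cL_j$. The
case $j=0$ is trivial.

Let $x\in\cL_{j+1}$, with witness $z$. Among the bags $y$ that satisfy the
conditions in \eqref{eq:F}, keep those with no other such bag below them. If $y'$
is such a bag below another such bag $y$, then the path from $y'$ to $z$ uses the
edge from $y$ to its parent. Therefore
\[
P_{y'}\subseteq K_{y'}\cap K_z\subseteq P_y .
\]
A transversal of the kept sets $P_y$ is thus a transversal of $\cF_j(x,z)$, and
has more than $bS$ nodes.

The subtrees $\cT_y$ of the kept bags are disjoint and avoid $z$, and
$W_y\cap K_z=P_y$. So Lemma~\ref{lem:stall} applies to the clique $K_z$ and the
kept sets $W_y\subseteq W_x$. After $b$ rounds the position still contains some
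$W_y$ with $y\in\cL_j$. By induction, $\val_S(W_x)\ge b+bj$. At the root this
gives $\val_S(\cC)\ge bh$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

(a) Since $R$ is connected, the zones whose clusters meet $R$ form a connected
subgraph of $\Gamma$. Hence $|J|\le S$, and step~2 takes at most $4+4q\le8q$
rounds.

Suppose that $R$ then still meets $D_H$ for some $H\in J$. Since $R$ is connected
and avoids $N(H)$, we have $R\subseteq H$. So $H$ is the top zone among those
whose clusters meet $R$, and there is at most one such $H$.

The set $R\cap D_H$ is a clique. This is clear if $H$ is the root. Otherwise the
clique $N(H)$ lies in one component of $\cC-R$. The neighborhood of that
component contains $R\cap D_H$, and it is a clique by
Lemma~\ref{lem:convex}(a). Step~3 therefore takes at most $2q$ rounds.

Each iteration thus takes at most $10q$ rounds and lowers the largest label among
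the zones whose clusters meet $R$. There are at most $\chi(\Gamma)$ iterations.

(b) By \eqref{eq:b} and $\lambda<q$, a phase takes at most
\[
3\lambda\cdot3b+\lceil12\lambda/S\rceil+4q\le18q+12q+4q=34q
\]
rounds. Fix a phase, with subtree $\cT'$, top bag $x$ and level $j$.

\textbf{Fact 1:} \emph{For each $z\in\cT'$, the neighborhoods of the heavy
components of $\cC-K_z$ form a family with $\tau^*\le2bS$.}

Let $H$ be heavy. Its gate lies on the path from a bag of $\cT(H)\cap\cT'$ to
$z$, and hence in $\cT'$. The gate joins some bag $y\in\cT_x$ to its parent, and
$N(H)=P_y\subseteq K_z$ by \eqref{eq:gate}.

If $z\notin\cT_y$, then $\cT(H)\subseteq\cT_y$. Since $\cT(H)$ contains a bag of
$\cL_j$ and $\cL_j$ is closed under ancestors, $y\in\cL_j$. So
$N(H)\in\cF_j(x,z)$. This family has $\tau^*\le bS$, because $x\notin\cL_{j+1}$.

If $z\in\cT_y$, then the gate lies on the path from $z$ to the root. Among the
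gates of this kind, take the one farthest from $z$. Any node of its separator
also lies in $K_z$, and hence in the separators of all the others. Adding unit
mass on this node gives $\tau^*\le bS+1\le2bS$.

\textbf{Fact 2:} \emph{Each repetition of steps 1--3 multiplies $|A|$ by at most
$3/4$.}

The subtrees $\cT(H)$ are disjoint, so the weights sum to at most $|A|$. Each
weight is at most $|A|/2$, because $\cT(H)\cap\cT'$ lies in one component of
$\cT'-z$.

We use the usual comparison of the greedy rule with a fractional cover
\citep{lovasz}. Averaging over the node masses from Fact~1 shows that some node
always hits at least a $1/(2bS)$ fraction of the weight not yet hit. After $3bS$
selections, the weight not hit is at most $e^{-3/2}|A|\le|A|/4$. Once the
selected nodes are named, at most one of the components that were hit meets $R$,
by Lemma~\ref{lem:convex}(d). Step~3 therefore keeps at most $|A|/4+|A|/2$ bags.

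\textbf{Fact 3:} \emph{If the game has not ended after the phase, then the top
bag of $\cT(R)$ has level less than $j$, or $|\cT(R)|\le2^{-\lambda}|\cT'|$.}

Let $z_1,\dots,z_{3\lambda}$ be the pivots. The final position $R$ is connected
and avoids each $K_{z_i}$. So it lies in one component $H_i$ of $\cC-K_{z_i}$,
and $\cT(R)\subseteq\cT(H_i)\cap\cT'$. Suppose that the top bag of $\cT(R)$ has
level $j$. Then every $H_i$ is heavy, and it met the position throughout the
phase. Hence no bag of $\cT(R)$ was ever removed from $A$. By Fact~2,
\[
|\cT(R)|\le(3/4)^{3\lambda}|\cT'|\le2^{-\lambda}|\cT'| .
\]

Neither $|\cT(R)|$ nor the level of its top bag ever increases. The first outcome
of Fact~3 thus occurs at most $h$ times, and the second at most
$(\log_2r)/\lambda\le\lambda$ times. Including the last phase, there are at most
$h+\lambda+1$ phases. \qed

\subsection{Proof of Lemma~\ref{lem:share}}

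Let $t=\val_S(\cC_1,\dots,\cC_c)$. Let $w_i\ge1$ be the least $w$ such that a
searcher can finish on $\cC_i$ within $t$ rounds while naming at most $w$ nodes
in total, with no limit per round. Finite games of perfect information are
determined. So some adversary on $\cC_i$ forces every play that ends within $t$
rounds to name at least $w_i$ nodes. Running these adversaries simultaneously
against an optimal searcher for $\cC_1,\dots,\cC_c$ gives $\sum_iw_i\le St$.

Put $s_i=\lceil w_i/t\rceil\le S$. In the searcher that defines $w_i$, split each
round that names $a$ nodes into $\lceil a/s_i\rceil$ rounds. The position after
these rounds is a legal answer to the original round. Hence
$\val_{s_i}(\cC_i)\le\min\{w_i,\,t+w_i/s_i\}\le\min\{w_i,2t\}$, and
\[
s_i\val_{s_i}(\cC_i)\le(1+w_i/t)\min\{w_i,2t\}\le3w_i .
\]
Take $\theta=\max_iU(\cC_i,s_i)\le2\rho t$. The budgets $s_i$ are admissible for
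$\theta$. So in the $\theta$-schedule, the sum of width times duration over all
jobs is at most $3\rho\sum_iw_i\le3\rho St$.

In every round before the last job starts, the running jobs have total width more
than $S/2$. Indeed, either a job wider than $S/2$ is running, or a job of width
at most $S/2$ is unable to start. There are thus at most $6\rho t$ such rounds,
and all jobs finish within $\theta\le2\rho t$ further rounds. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemmas~\ref{lem:game} and~\ref{lem:upper}, each schedule identifies the
sources of all root components, and these form the next layer of $I^*$. So the
algorithm is correct. Its running time was bounded in Appendix~\ref{app:alg}.

Each root component is an induced subgraph of a chain component of the essential
graph of $\cG$. Every maximal clique of an induced subgraph is the intersection
of its node set with a maximal clique of the whole graph. So the parameters $r$,
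$m$, $q$ and $\lambda$ of a root component are at most the global ones.

By \eqref{eq:ratio} and Lemma~\ref{lem:game}, the sequential schedule of layer
$\ell$ has length at most $102\min\{q,\lambda\}\sum_i\OPT_S(\cC_{\ell,i})$.

For every budget $s\ge1$ we have $\lceil(m-1)/s\rceil\le m$. So \eqref{eq:ratio},
with $s$ in place of $S$, gives the hypothesis of Lemma~\ref{lem:share} with
$\rho=102\min\{m,\lambda\}$. Hence some $\theta$-schedule has length at most
$816\min\{m,\lambda\}\,\OPT_S(\cC_{\ell,1},\dots,\cC_{\ell,c_\ell})$.

The shortest schedule satisfies both bounds. Summing over the layers proves the
theorem. \qed

\section{Proof of Hardness}\label{app:hard}

\subsection{Nesting a Covering Problem}

Let $\cH$ be a hypergraph with $n$ vertices and $M\ge2$ nonempty edges, and let
$d\ge1$. Take the complete $M$-ary tree of depth $d$, and index the children of
each inner vertex by the edges of $\cH$. For each tree vertex $x$, create a clique
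$V_x$ that is a copy of the vertex set of $\cH$. If $y$ is the child of $x$
indexed by $e$, let $P_y\subseteq V_x$ be the copy of $e$, and join all of $P_y$
to all of $V_y$. Call the resulting graph $\cC(\cH,d)$.

Put $K_x=V_x\cup P_x$, with $P_x=\varnothing$ at the root. Let $W_x$ be the union
of these cliques over $x$ and its descendants. The graph is built by attaching
the cliques $K_x$ one at a time along the cliques $P_x$. So it is connected and
chordal, with $m\le2n$ and $r\le M^{d+1}-1$. It has at most $nM^{d+1}$ nodes.

\begin{lemma}\label{lem:nest}
Let $\cC=\cC(\cH,d)$.
\begin{enumerate}
\item[(i)] $\val_S(\cC)\le d\lceil\tau(\cH)/S\rceil+\lceil2n/S\rceil$.
\item[(ii)] Given $b\ge1$, there is an adversary that always answers legally, in
time polynomial in the size of $\cC$, and that lasts at least $db$ rounds
whenever $\tau(\cH)>bS$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $R\subseteq W_x$, as holds initially at the root, and that $x$
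is not a leaf. Name the copy in $V_x$ of a minimum transversal. For each child
$y$, the set $H_y=W_y\setminus P_y$ is a component of $\cC-K_x$, and
$N(H_y)=P_y$ contains a named node $v_y$. By Lemma~\ref{lem:convex}(d), the new
position meets at most one $H_y$.

If it contains some $a\in H_y$, then it contains no $u\in K_x\setminus P_y$.
Indeed, a shortest path from $a$ to $v_y$ in $H_y\cup\{v_y\}$, followed by the
edge $v_yu$, is induced. So $R\subseteq W_y$, and we continue at $y$.

After at most $d$ such steps, either $R$ meets no $H_y$ or $x$ is a leaf. In both
cases $R\subseteq K_x$, and we name $K_x$.

(ii) Start at the root. At a vertex $x$, play the adversary of
Lemma~\ref{lem:stall} for $b$ rounds, with the clique $K_x$ and the sets $W_y$ of
the children of $x$. Then move to a child whose set survived. If none survived,
the position is empty and the game has ended. The sets $W_y\cap K_x=P_y$ are
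copies of the edges of $\cH$. So if $\tau(\cH)>bS$, a child survives at each of
the $d$ depths.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $\cH$ be an instance of Proposition~\ref{prop:dgkr} with $n$ vertices. We may
assume that $n$ is large and that $\cH$ has at least two edges. Call $\cH$ a
yes-instance if $\tau(\cH)\le2n/k$, and a no-instance if $\tau(\cH)>n/2$. In both
parts we run the given strategy against the adversary of
Lemma~\ref{lem:nest}(ii), with answers produced by Lemma~\ref{lem:game}, and
count its interventions. The answers agree with a feasible DAG, so the ratio
guarantee applies to this run.

\textbf{Part (b).} Take $\cC=\cC(\cH,k)$, $S=\lceil2n/k\rceil$ and
$b=\lfloor k/5\rfloor$. This graph has polynomial size, and
$q\le\lceil2n/S\rceil\le k$.

For a yes-instance, Lemma~\ref{lem:nest}(i) gives $\OPT_S(\cC)\le2k$. A strategy
with ratio below $b/2$ then uses fewer than $kb$ interventions. For a no-instance
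with $n\ge2k$,
\[
bS\le 2n/5+k/5\le n/2<\tau(\cH),
\]
so the run uses at least $kb$ interventions. This distinguishes the two cases in
polynomial time.

\textbf{Part (a).} Fix $k\ge5$ so large that $(2k^2)^{1/2-\varepsilon}<k/4$. We
first amplify the gap by the standard composition of hypergraphs. Let
$\cH_1=\cH$. To form $\cH_{t+1}$, replace every vertex of $\cH$ by a copy of
$\cH_t$. An edge of $\cH_{t+1}$ is obtained by choosing an edge $e$ of $\cH$,
choosing one edge in each of the $k$ copies indexed by $e$, and taking their
union.

A set is a transversal of $\cH_{t+1}$ exactly when the copies in which it is a
transversal form a transversal of $\cH$. Therefore $\cH_t$ has $n^t$ vertices and
$\tau(\cH_t)=\tau(\cH)^t$. Its number of edges satisfies $M_1\le n^k$ and
$M_{t+1}=M_1M_t^k$, so $\log_2M_t\le k^{t+1}\log_2n$.

Now set
\[
t=\lceil\log_2\log_2n\rceil,\qquad d=k^t,\qquad S=1,\qquad
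b=\lfloor(n/2)^t\rfloor,\qquad \cC=\cC(\cH_t,d).
\]
Since $\log_2n\le2^t$,
\begin{equation}\label{eq:size}
\log_2(r+1)\le(d+1)\log_2M_t\le2k\,(2k^2)^t=(\log n)^{O(1)} .
\end{equation}
The graph has at most $n^tM_t^{d+1}$ nodes. So it can be built, and the run
simulated, in time $2^{(\log n)^{O(1)}}$.

For a yes-instance, Lemma~\ref{lem:nest}(i) gives
\[
\OPT_1(\cC)\le k^t(2n/k)^t+2n^t\le2(2n)^t .
\]
For a no-instance, $\tau(\cH_t)>b$, so the run uses at least
$db\ge\frac12(kn/2)^t$ interventions. The quotient of these two bounds is
$\frac14(k/4)^t$.

By \eqref{eq:size}, the assumed ratio is
$O\big((2k^2)^{(1/2-\varepsilon)t}\big)$. By the choice of $k$, this is less than
$\frac14(k/4)^t$ for all large $n$. The run therefore uses fewer than
$\frac12(kn/2)^t$ interventions exactly for the yes-instances. This decides an
NP-hard problem in time $2^{(\log n)^{O(1)}}$. \qed

\end{document}
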